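# The worst-case price of empirical welfare updating is logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner can assign treatments by placing a prior on policies and updating it with empirical welfare, without specifying a likelihood. This paper determines, up to constants, the largest factor by which doing so can force up her worst-case expected regret. We consider a binary treatment, bounded outcomes and a known propensity score with strict overlap. For any rule based on $n$ observations we construct a prior, using $3n$ further draws of the covariates alone, whose update multiplies the worst-case regret of that rule by at most $O(\ln n)$, up to an additive $O(1/n)$. This holds simultaneously for all benchmark policies and covariate distributions. Our main result is that the logarithm is necessary. For each large $n$ we construct a finite policy class and a covariate distribution on which some rule has regret $O(1/\sqrt n)$, whereas every rule that responds monotonically to empirical welfare has worst-case regret of order at least $\ln(n)/\sqrt n$. The lower bound covers empirical welfare maximisation and every prior, temperature and variational family chosen before the experiment.

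## 1 Introduction

An experiment tells a social planner whom to treat only after she has settled on a way of turning data into assignments. The classical way is to place a prior on data generating processes and update it by the likelihood, and complete class theorems explain why nothing is lost by doing so. Kitagawa, Lopez and Rowley (2022) propose another way. Their planner places a prior on the policies themselves, tilts it by empirical welfare, and draws each assignment from the result. She needs no model of outcomes.

That proposal is justified by minimising an upper bound on welfare risk. Its authors obtain a regret rate of $\ln(n)/\sqrt n$ for linear policies, and ask whether other variational families or parametrisations would do better. Minimising a bound does not reveal how the approach compares with rules outside it. We therefore ask the underlying question: *what does the planner give up by updating a prior over policies with empirical welfare?*

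The answer is a factor of order $\ln n$ in worst-case expected regret. We work throughout with a binary treatment, bounded outcomes and a known propensity score that satisfies strict overlap.

Our first result is an approximate complete class theorem. Take any statistical treatment rule, whether Bayesian, minimax or built on machine learning. From this rule and $3n$ additional draws of the covariates we construct a prior over policies. Against every benchmark policy and under every covariate distribution, the update of this prior has worst-case regret at most $O(\ln n)$ times that of the rule, plus $O(1/n)$. No margin condition or complexity restriction is needed.

Our main contribution is to show that this factor cannot be improved. Welfare updates share a revealed-preference property: when the evidence changes, they never move towards an assignment whose relative empirical welfare has fallen. We call such rules *welfare-monotone*. We construct finite problems, depending on $n$, in which some rule has regret $O(1/\sqrt n)$ and every welfare-monotone rule has regret of order at least $\ln(n)/\sqrt n$. On these problems no choice of prior, temperature, variational family or penalty restores the minimax rate, even if the planner knows the covariate distribution and may use policies outside the benchmark class. To recover the loss she needs of order $(\ln n)^2$ times as many observations.

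The reason is that welfare and information are different quantities. A small group contributes little welfare, but the pattern of its responses can reveal how a much larger group should be treated. A likelihood can use this information in full. A welfare-monotone rule can respond to it only to the extent that it moves empirical welfare.

These results concern the limits of the approach. The prior that we construct is not designed for computation. The problems in the lower bound are built for the purpose and involve very large constants, and we claim no such lower bound for linear policies.

### 1.1 Literature review

We follow the statistical treatment choice framework of Manski (2004). Kitagawa and Tetenov (2018) show that *Empirical Welfare Maximisation* (EWM) attains the minimax rate when the worst case also ranges over covariate distributions. Athey and Wager (2021), Mbakop and Tabord-Meehan (2021) and Ye (2026) obtain guarantees in terms of Vapnik–Chervonenkis dimension for doubly robust, penalised and nonparametric Bayesian procedures. We compare rules at each covariate distribution, so our lower bound does not conflict with these results. Chamberlain (2011) studies likelihood-based treatment choice.

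Bissiri, Holmes and Walker (2016) and McAlinn and Takanashi (2026) give foundations for loss-based updating that concern the form of the update. Our concern is its performance against arbitrary competitors. Karlin and Rubin (1956) show that monotone rules are essentially complete under a monotone likelihood ratio. Theorem 2 shows that a natural analogue for individualised treatment fails even at the level of rates. Our monotonicity condition has the form of weak monotonicity in mechanism design (Bikhchandani et al., 2006).

Empirical risk minimisation and its penalised versions are known to be suboptimal in several settings (Birgé and Massart, 1993; Lecué, 2007; Hanneke, Larsen and Zhivotovskiy, 2024). Those results concern procedures that select a member of the benchmark class. Our lower bound permits arbitrary sieves and arbitrary mixtures of policies inside or outside the class. To our knowledge, it is the first to identify the exact order of the loss for this whole family of procedures.

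The upper bound draws on two existing ideas. One is to run a given learner on artificially labelled covariates (Ben-David, Pál and Shalev-Shwartz, 2009; Hopkins et al., 2024). The general reduction of Hopkins et al. loses a polynomial factor. The other is to chain information inequalities across scales (Audibert and Bousquet, 2007; Asadi, Abbe and Verdú, 2018), which Liu (2025) and Zadik (2026) connect to rate-distortion functions and Bayes estimation error. We also use relative PAC-Bayes bounds in the manner of Catoni (2007). The proof of Theorem 2 uses a standard random construction of extractor codes (see Ta-Shma and Zuckerman, 2004) and a second-moment calculation familiar from testing (Ingster and Suslina, 2003).

## 2 Model and Setup

### 2.1 Notation and setting

An individual has covariates $X\in\mathscr X$ with distribution $\mu$, potential outcomes $Y_0,Y_1$, treatment $D\in\{0,1\}$ and observed outcome $Y=Y_D$. The sample $S=(Y_i,D_i,X_i)_{i\le n}$ consists of $n\ge2$ independent draws from the target population. We maintain two assumptions.

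**Assumption 1 (Bounded outcomes).** $Y_0,Y_1\in[0,1]$.

**Assumption 2 (Known randomisation with overlap).** $\Pr(D=1\mid X,Y_0,Y_1)=e(X)$, where $e$ is known and takes values in $[\psi,1-\psi]$ for some $\psi\in(0,1/2]$.

Let $\mathscr P(\mu)$ contain all data generating processes that satisfy these assumptions and have covariate distribution $\mu$. A *policy* is a measurable $g:\mathscr X\to\{0,1\}$, and an *assignment* is a measurable $Q:\mathscr X\to[0,1]$. With $\tau(x)=\mathrm E(Y_1-Y_0\mid X=x)$, welfare and empirical welfare relative to treating nobody are

$$
W(Q)=\int\tau Q\,\mathrm d\mu,\qquad W_n(Q)=\frac1n\sum_{i=1}^n\Gamma_iQ(X_i),\qquad \Gamma_i=\frac{Y_iD_i}{e(X_i)}-\frac{Y_i(1-D_i)}{1-e(X_i)}.
$$

The scores satisfy $\mathrm E(\Gamma_i\mid X_i)=\tau(X_i)$ and $|\Gamma_i|\le1/\psi$.

A *rule* $\delta$ maps the sample and an independent seed to an assignment, in a jointly measurable way. The distribution of the seed may depend on the data generating process only through $\mu$. For example, the seed may contain a *survey*, by which we mean further independent draws from $\mu$. A rule may be tailored to a particular $\mu$.

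**Definition 1 (Regret profile).** The worst-case regret of $\delta$ against the benchmark policy $g$ is

$$
r_\delta(g,\mu)=\sup_{P\in\mathscr P(\mu)}\big\{W(g)-\mathrm E\,W(\delta)\big\}.
$$

The usual maximum regret over a class $\mathscr G$ is $\sup_{g\in\mathscr G}r_\delta(g,\mu)$. The profile also records whether a rule favours particular benchmarks, such as a status quo.

### 2.2 Welfare updates and welfare-monotone rules

By a distribution over policies we mean a distribution on the index set of a jointly measurable family of policies.

**Definition 2 (Welfare update).** Let $\pi$ be a prior over policies that is independent of $S$, and let $\chi>0$. The welfare update of $\pi$ assigns treatment with probability $Q(x)=\int g(x)\,\mathrm d\Pi(g)$, where

$$
\mathrm d\Pi(g)\propto\exp\big(\chi\psi W_n(g)\big)\,\mathrm d\pi(g).
$$

This is the tilt $\exp(-\chi R_S(g))$ of Kitagawa, Lopez and Rowley (2022), with $\chi$ treated as a free parameter. We write $r_\pi$ for the regret profile of the update with $\chi=n$.

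**Definition 3 (Welfare monotonicity).** Fix the seed, and take two samples with the same covariates and outcomes but possibly different treatments. Let $W_n,W_n'$ be their empirical welfare functions and $Q,Q'$ the assignments that the rule makes. The rule is welfare-monotone if it always satisfies

$$
W_n(Q)-W_n(Q')\ \ge\ W_n'(Q)-W_n'(Q'). \tag{2.1}
$$

Any rule that maximises empirical welfare less a penalty is welfare-monotone, provided that the penalty and the feasible set depend only on the seed, the covariates and the outcomes. To see this, add the two optimality inequalities. Examples include:

- EWM over any class;
- every welfare update;
- the optimal posterior of Kitagawa, Lopez and Rowley (2022), with its endogenous $\chi$, and the minimiser of their objective over any variational family.

Rules that choose a penalty by cross-validation need not be welfare-monotone.

## 3 The price of welfare updating

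Throughout, $c$ and $C$ denote positive universal constants whose values may change.

### 3.1 Matching an arbitrary rule

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\delta$ be any rule whose seed has a known distribution. There is a prior $\pi$, constructed from $\delta$ and a survey of size $3n$, such that for every $\mu$ and every policy $g$,*

$$
r_\pi(g,\mu)\le\frac{22}{\psi}\left(\lceil\log_2n\rceil\, r_\delta(g,\mu)+\frac1n\right).
$$

*If $\delta$ operates by drawing policies from a class $\mathscr G$, then $\pi$ can be supported on $\mathscr G$.*

The prior is constructed in Section 4.1 and the proof is in Appendix A.2. The expectation in $r_\pi$ includes the survey, which the planner can simulate if she knows $\mu$. The last statement means that constraints encoded in $\mathscr G$ are preserved.

The logarithm disappears at polynomial rates slower than root-$n$.

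**Corollary 1.** *Under the same assumptions, let $\delta^1,\dots,\delta^n$ be such rules for sample sizes $1,\dots,n$. There is a prior $\pi$, constructed from them and a survey of size $3n$, with the following property. For any $g$, $\mu$, $\Lambda\ge1$ and $a\in(0,1/2)$, if $r_{\delta^m}(g,\mu)\le\Lambda m^{-a}$ for all $m\le n$, then $r_\pi(g,\mu)\le C_a\Lambda n^{-a}/\psi$, where $C_a$ depends only on $a$.*

### 3.2 Necessity of the logarithm

At the root-$n$ rate the loss is real.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $e\equiv1/2$. There is a universal $L_0$ such that, for every integer $L\ge L_0$, there are a finite set $\mathscr X$, a distribution $\mu$ and a finite policy class $\mathscr G$ with the following properties for all $n\ge2^{44L}$.*

*(i) Some rule $\delta^*$ satisfies $\max_{g\in\mathscr G}r_{\delta^*}(g,\mu)\le C/\sqrt n$.*

*(ii) Every welfare-monotone rule $\delta$ satisfies $\max_{g\in\mathscr G}r_\delta(g,\mu)\ge cL/\sqrt n$.*

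*In both parts, rules may use knowledge of $\mu$ and may return any assignment.*

The problem is constructed in Section 4.2 and the proof is in Appendices A.3 and A.4. The two theorems together determine the order of the price.

**Corollary 2.** *Let $e\equiv1/2$. Let $\mathfrak p_n$ be the infimum of the numbers $A$ for which the following holds: for every $\mathscr X$, $\mu$ and rule $\delta$, some welfare-monotone rule $\delta'$ has $r_{\delta'}(g,\mu)\le A\,(r_\delta(g,\mu)+1/n)$ for all $g$. Then, for all sufficiently large $n$,*

$$
c\ln n\le\mathfrak p_n\le C\ln n .
$$

*The same bounds hold if $\delta'$ is required to be a welfare update.*

Two features of the proof strengthen Theorem 2. First, part (ii) holds on average over a finite family of binary-outcome processes, under each of which $\mathscr G$ contains a first-best policy. Part (i) implies that a Bayesian who knows this family has average regret at most $C/\sqrt n$. The loss therefore arises in a correctly specified model and does not depend on the minimax criterion.

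Second, part (ii) remains true if Definition 3 is stated with the scores

$$
2\zeta_i(2D_i-1)\big(Y_i-\bar y(X_i)\big). \tag{3.1}
$$

Here $\bar y:\mathscr X\to[0,1]$ is fixed, and the $\zeta_i\ge0$ are independent and identically distributed parts of the seed with $\mathrm E\zeta_i=1$ and $\mathrm E\zeta_i^2\le2$. Neither a fixed regression adjustment nor Bayesian bootstrap reweighting removes the loss.

## 4 Constructions

### 4.1 A prior from a rule

For a policy $g$ and $\varepsilon\in(0,1/2]$, let $P_{g,\varepsilon}\in\mathscr P(\mu)$ have binary outcomes, with $\Pr(Y_d=1\mid X)$ equal to $(1+\varepsilon)/2$ if $d=g(X)$ and to $(1-\varepsilon)/2$ otherwise. Under this process,

$$
W(g)-W(Q)=\varepsilon\int|g-Q|\,\mathrm d\mu. \tag{4.1}
$$

Put $J=\lceil\log_2n\rceil$ and $\eta_j=2^{-j}$. For each $j=1,\dots,J$, the construction takes a sample size $0\le m_j\le n$ and an effect size $\varepsilon_j\in(0,1/2]$ with $m_j\varepsilon_j^2\le n\eta_j^2$. It also takes a rule $\delta_j$ for $m_j$ observations, whose seed has a known distribution.

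We may suppose that $\delta_j$ returns a policy. If it draws from a class, we include that draw in its seed. Otherwise we replace its assignment $Q$ by $1(U<Q(\cdot))$, with $U$ uniform on $[0,1]$. Neither change affects expected welfare.

*Artificial experiments.* Split the survey into parts $V^0,V^1,V^2$ of size $n$. Experiment $j$ uses the first $m_j$ members of $V^1$ if $j$ is odd, and of $V^2$ if $j$ is even. A *labelling* $\theta\in\{0,1\}^{3n}$ names a preferred treatment for each surveyed individual, and every policy induces a labelling.

Given $\theta$, generate treatments from $e$ and outcomes as under $P_{g,\varepsilon_j}$, with $\theta$ in place of $g$. Append a fresh seed. Call the result $A_j$ and its law $M_j(\theta)$. Put $h_j=\delta_j(A_j)$ and $h_{J+1}\equiv0$.

*A reference distribution.* Let $A=(A_1,\dots,A_J)$ and $M_\theta=\bigotimes_jM_j(\theta)$. Let $w$ be the law of $A$ obtained by drawing $A_j\sim M_j(h_{j+1})$ successively for $j=J,\dots,1$. Under $w$, each experiment is simulated as though the previous recommendation were correct.

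*Reweighting.* Let $\rho_0(\theta,\theta')$ be the fraction of $V^0$ on which two labellings differ. Let $\rho_j$ be the corresponding fraction of the individuals in experiment $j$, with $\rho_j=0$ if $m_j=0$. Define

$$
\alpha_j(\theta)=\int\rho_j(\theta,h_{j+1})\,\mathrm dM_\theta,\qquad \beta_j(\theta)=\int\rho_0(\theta,h_j)\,\mathrm dM_\theta,
$$

$$
B(A)=\min_\theta\Big\{\rho_0\big(\theta,h_1(A)\big)+\sum_{j=1}^J\eta_j\alpha_j(\theta)+\sum_{j=1}^{J+1}\eta_j\beta_j(\theta)\Big\}.
$$

The prior $\pi$ is the law of $h_1(A)$ when $A$ has distribution proportional to $e^{-6nB(A)}\,\mathrm dw(A)$.

**Lemma 1.** *Let $\mathrm{err}_j=\mathrm E\int|\delta_j-g|\,\mathrm d\mu$ when $\delta_j$ receives $m_j$ observations from $P_{g,\varepsilon_j}$. For every $g$ and $\mu$,*

$$
r_\pi(g,\mu)\le\frac{22}{\psi}\Big(\sum_{j=1}^J\eta_j\,\mathrm{err}_j+\frac1n\Big).
$$

The proof is in Appendix A.1. The right side involves only the simple processes $P_{g,\varepsilon}$, while the left side is a supremum over all of $\mathscr P(\mu)$.

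### 4.2 A problem on which monotonicity is costly

Given $L$, define $T$ by $4^T\le L<4^{T+1}$. For $0\le t\le T$ and $1\le k\le L$, put

$$
\Omega_t=\{0,1\}^{4^t},\qquad b_t=2^{4^t},\qquad N_t=b_0b_1\cdots b_t,\qquad N=N_T,\qquad d_k=32^{L+k}.
$$

Then $b_t\le2^L$ and $N_t\le b_t^{4/3}$.

The population has $L$ *levels*. Level $k$ has $d_k$ *blocks*, and each block has $N$ *cells*. A cell is a triple $x=(k,a,u)$, with $a\in[d_k]=\{1,\dots,d_k\}$ and $u=(u_0,\dots,u_T)\in\prod_t\Omega_t$. Its mass is $\mu(x)=1/(d_k^2N)$, so level $k$ has mass $1/d_k$. One further point $*$ carries the remaining mass. For $L\ge2$ and $n\ge2^{44L}$, there are at most $2^{12L}$ cells, each of mass at least $2^{-22L}\ge n^{-1/2}$.

Policies are indexed by $s=(s_1,\dots,s_L)$, where $s_k\in\{-1,1\}^{d_k}$. Write $s^{k,t}=(s_1,\dots,s_{k-4^t})$, which is empty if $k\le4^t$. We call any sequence of this form a $(k,t)$-*prefix*. In particular, the $(k,T+1)$-prefix is always empty.

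**Lemma 2.** *For every $k\le L$ and $t\le T$ there is a map $c_{k,t}$ from $(k,t)$-prefixes to $\Omega_t^{d_k}$ with the following property. For every $\varphi:[d_k]\times\Omega_t\to[0,1]$, fewer than $b_t^5$ prefixes $p$ satisfy*

$$
\mathrm{Ex}_{k,t}(\varphi,p):=\frac1{d_k}\sum_{a}\Big(\varphi\big(a,c_{k,t}(p)_a\big)-\frac1{b_t}\sum_{\omega\in\Omega_t}\varphi(a,\omega)\Big)\ge b_t^{-2}.
$$

The proof is in Appendix A.5. Fix such maps and define

$$
f_s(k,a,u)=s_k(a)\prod_{t=0}^T(-1)^{\,c_{k,t}(s^{k,t})_a\cdot u_t}.
$$

The class $\mathscr G$ consists of the policies $g_s=(1+f_s)/2$, with $g_s(*)=0$.

Within a block, a policy has one free sign. That sign multiplies a pattern that encodes the choices made at the earlier, more populous levels. The proof of part (i) rests on a dichotomy: either a level can be treated almost optimally without knowing its whole pattern, or its data narrow the earlier choices down to a short list. The proof of part (ii) shows that this information can be erased by a change in the sample that barely affects empirical welfare.

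## 5 Conclusion

With bounded outcomes, known randomisation with overlap and a covariate survey, a prior over policies can reproduce the worst-case guarantees of any rule up to a factor of order $\ln n$ and an additive $O(1/n)$. No smaller order is possible in general, for welfare updates or for any other welfare-monotone rule.

Two questions remain open. *Does the loss occur for a policy class in common use?* Our example is designed so that small groups encode the treatment of large ones. *Is there a tractable family of non-monotone rules that is complete up to a constant?* The rule in Appendix A.3 suggests that quadratic statistics of the scores are a natural place to start.

## A Proofs of theorems and lemmata

### A.1 Proof of Lemma 1

Fix $P\in\mathscr P(\mu)$ and put $Z=W_n-W$, extended linearly to differences of policies.

**Step 1: a deviation inequality.** Take policies $h,h'$, let $\rho=\mu(h\ne h')$, and let $\eta\in(0,1]$. Since $|\psi\Gamma_i|\le1$ and $e^x\le1+x+\frac34x^2$ for $|x|\le1$,

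$$
\mathrm E\exp\big(n\psi\eta Z(h-h')\big)\le\exp\big(\tfrac34n\eta^2\rho\big).
$$

Since $1-e^{-2\eta^2}\ge\frac34\eta^2$, we also have $\mathrm E\exp(-2n\eta^2\rho_0(h,h'))\le\exp(-\frac34n\eta^2\rho)$. The sample and $V^0$ are independent, so the product of the two random exponentials has expectation at most one.

Let $\nu$ be a distribution over pairs of policies that depends only on $(V^1,V^2)$, and let $\nu'$ depend on $(S,V^0)$ as well. The Donsker–Varadhan inequality states that $\int F\,\mathrm d\nu'\le\mathrm{KL}(\nu'\|\nu)+\ln\int e^F\mathrm d\nu$ for bounded $F$. Together with Jensen's inequality, it gives

$$
\psi\,\mathrm E\!\int Z(h-h')\,\mathrm d\nu'\le\frac{\mathrm E\,\mathrm{KL}(\nu'\|\nu)}{n\eta}+2\eta\,\mathrm E\!\int\rho_0(h,h')\,\mathrm d\nu'. \tag{A.1}
$$

**Step 2: divergence from the reference distribution.** For $\varepsilon\le1/2$, the divergence between Bernoulli laws with means $(1\pm\varepsilon)/2$ is $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$. Hence $\mathrm{KL}(M_j(\theta)\|M_j(\theta'))\le3n\eta_j^2\rho_j(\theta,\theta')$.

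Let $\kappa_j(\theta)$ be the divergence of the law of $(A_j,\dots,A_J)$ under $M_\theta$ from its law under $w$. By the chain rule,

$$
\kappa_j(\theta)\le3n\sum_{i=j}^J\eta_i^2\alpha_i(\theta). \tag{A.2}
$$

**Step 3: chaining.** Regard the posterior $\Pi$ as a distribution over $A$. Draw $\tilde A\sim\Pi$, put $H=h_1(\tilde A)$, and let $\Theta$ be the first labelling that attains $B(\tilde A)$. Then draw a new $A\sim M_\Theta$, with associated policies $h_j$. We have

$$
H=(H-h_1)+\sum_{j=1}^J(h_j-h_{j+1}).
$$

Apply (A.1) to the first term, with $\eta=1$ and reference law $w\otimes w$ for $(\tilde A,A)$. The expected divergence is $\mathrm E\,\mathrm{KL}(\Pi\|w)+\mathrm E\kappa_1(\Theta)$.

Apply it to the $j$th summand, with $\eta=\eta_j$ and the law of $(A_j,\dots,A_J)$ under $w$ as reference. By convexity, the expected divergence is at most $\mathrm E\kappa_j(\Theta)$.

By (A.2),

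$$
\frac1n\Big(\kappa_1+\sum_{j=1}^J\frac{\kappa_j}{\eta_j}\Big)\le3\sum_{i=1}^J\eta_i^2\alpha_i\sum_{j=0}^i2^j\le6\sum_{i=1}^J\eta_i\alpha_i .
$$

By the triangle inequality through $\Theta$, the distance terms contribute at most the expectation of

$$
2\rho_0(\Theta,H)+2\beta_1+2\sum_{j=1}^J\eta_j(\beta_j+\beta_{j+1})\le2\rho_0(\Theta,H)+6\sum_{j=1}^{J+1}\eta_j\beta_j ,
$$

where the $\alpha_j$ and $\beta_j$ are evaluated at $\Theta$. Adding these bounds gives

$$
\psi\,\mathrm EZ(H)\le\mathrm E\Big(\frac{\mathrm{KL}(\Pi\|w)}n+6\int B\,\mathrm d\Pi\Big). \tag{A.3}
$$

**Step 4: comparison with the benchmark.** Since $\mathrm d\Pi\propto\exp(n\psi W_n(h_1)-6nB)\,\mathrm dw$, the posterior maximises

$$
\Psi(\Pi')=\int\big(\psi W_n(h_1)-6B\big)\,\mathrm d\Pi'-\frac{\mathrm{KL}(\Pi'\|w)}n .
$$

By (A.3), $\psi\,\mathrm EW(H)\ge\mathrm E\Psi(\Pi)\ge\mathrm E\Psi(M_g)$, where $g$ also denotes the labelling that it induces.

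Under $M_g$, once the survey is averaged out, $A_j$ is a sample from $P_{g,\varepsilon_j}$. Moreover, $h_{j+1}$ is independent of $V^0$ and of the survey part used in experiment $j$. Put $\mathrm{err}_{J+1}=\mu(g=1)$ and $\bar e=\sum_{j=1}^{J+1}\eta_j\mathrm{err}_j$. Then $\mathrm E\alpha_j(g)\le\mathrm{err}_{j+1}$ and $\mathrm E\beta_j(g)=\mathrm{err}_j$. Taking $\theta=g$ in the definition of $B$ gives

$$
\mathrm E\!\int B\,\mathrm dM_g\le\mathrm{err}_1+\sum_{j=1}^J\eta_j\mathrm{err}_{j+1}+\bar e=3\bar e .
$$

By (A.2) and $\eta_i^2\le\eta_{i+1}$, we have $\mathrm E\,\mathrm{KL}(M_g\|w)\le3n\bar e$. Finally, $M_g$ is independent of $S$ and $|\tau|\le1$, so

$$
\psi\,\mathrm E\!\int W_n(h_1)\,\mathrm dM_g\ge\psi\big(W(g)-\mathrm{err}_1\big)\ge\psi W(g)-\bar e .
$$

Thus $\psi(W(g)-\mathrm EW(H))\le(1+18+3)\bar e$. The lemma follows because $\eta_{J+1}\mathrm{err}_{J+1}\le1/n$. ∎

### A.2 Proofs of Theorem 1 and the corollaries

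For Theorem 1, take $\delta_j=\delta$, $m_j=n$ and $\varepsilon_j=\eta_j$. By (4.1), $\eta_j\mathrm{err}_j\le r_\delta(g,\mu)$, and Lemma 1 gives the bound. The prior is supported on outputs of $\delta$.

For Corollary 1, take $\varepsilon_j=1/2$, $m_j=\lfloor4^{1-j}n\rfloor$ and $\delta_j=\delta^{m_j}$, where $\delta^0$ treats nobody. If $m_j\ge1$, then $m_j\ge4^{-j}n$, and (4.1) gives $\mathrm{err}_j\le2\Lambda(4^j/n)^a$. These terms contribute at most $2\Lambda n^{-a}\sum_j2^{-(1-2a)j}$. The terms with $m_j=0$ contribute at most $n^{-1/2}$.

For Corollary 2, the upper bound is Theorem 1 with $\psi=1/2$, since any seed can be simulated once $\mu$ is given. For the lower bound, apply Theorem 2 with $L=\lfloor(\log_2n)/44\rfloor$. Any admissible $A$ satisfies $cL/\sqrt n\le A(C/\sqrt n+1/n)$. ∎

### A.3 Proof of Theorem 2(i)

We use the following lemma, which is proved in Appendix A.6. Let $\operatorname{clip}(x)=\max(-1,\min(x,1))$.

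**Lemma 3.** *Let $\xi$ have mean zero and variance at most one, with $\Pr(|\xi|>x)\le2e^{-x^2/2}$ for all $x>0$. Let $K\ge20$, $y\in\mathbb R$ and $\bar q=\mathrm E\operatorname{clip}((y+\xi)/K)$. For every $f\in[-1,1]$,*

$$
y(f-\bar q)\le K\big(\bar qf-\bar q^2/2\big)+e^{-K^2/8}.
$$

**Step 1: the statistics.** Split the sample into three parts of size $\lfloor n/3\rfloor$. In each of the first two parts, retain the first

$$
m_k=\lfloor n/(6d_k^2N)\rfloor
$$

observations in each cell of level $k$. Note that $d_k^2Nm_k\ge n/12$.

If some cell has too few observations, the rule treats nobody. Every cell has mass at least $n^{-1/2}$, so by Chernoff's bound this has probability at most $1/n$ when $L_0$ is large. We condition on covariates in the first two parts for which it does not happen. The retained scores are then independent and lie in $[-2,2]$, and those in cell $x$ have the law of $\Gamma$ given $X=x$.

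Fix $k$, $t\le T$ and a $(k,t+1)$-prefix $p$. For each $t'>t$, truncating $p$ gives a $(k,t')$-prefix $p^{t'}$. Define

$$
z_p(a,u)=\prod_{t'=t+1}^T(-1)^{\,c_{k,t'}(p^{t'})_a\cdot u_{t'}} .
$$

For either of the first two parts, let $\Sigma(k,a,u)$ be the sum of the retained scores in a cell. With $v=(u_0,\dots,u_t)$ and $K_t=20\cdot2^t$, put

$$
U_a(v)=\frac1{2\sqrt{m_kN/N_t}}\sum_{u_{t+1},\dots,u_T}z_p(a,u)\,\Sigma(k,a,u),\qquad q_a(v)=\operatorname{clip}\big(U_a(v)/K_t\big).
$$

The $U_a(v)$ are independent across $(a,v)$. By Hoeffding's inequality, their centred versions satisfy the conditions of Lemma 3.

For $\omega\in\Omega_t$, let $\mathsf P_\omega$ be the orthogonal projection of $\mathbb R^{N_t}$ onto functions of the form $h(u_0,\dots,u_{t-1})(-1)^{\omega\cdot u_t}$. These projections sum to the identity, and every diagonal entry of each is $1/b_t$. Using the *first* part of the sample, define

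$$
\varphi_{k,t,p}(a,\omega)=\|\mathsf P_\omega q_a\|^2/N_t\in[0,1].
$$

**Step 2: the rule.** For each $k$, let $\mathscr L_{k,T+1}$ contain only the empty prefix. For $t=T,\dots,0$, let $\mathscr L_{k,t}$ contain each $(k,t)$-prefix $p'$ that extends some $p\in\mathscr L_{k,t+1}$ and satisfies

$$
\mathrm{Ex}_{k,t}(\varphi_{k,t,p},p')\ge b_t^{-2}.
$$

By Lemma 2, every list has at most $N^5$ members.

At level $k$, form three kinds of candidate assignment.

(a) Each prefix of length at least $k$ that appears in any list determines the restriction of a policy in $\mathscr G$ to level $k$. Include that restriction.

(b) For each $t\le T$ and $p\in\mathscr L_{k,t+1}$, include $(1+z_p(a,u)q_a(v))/2$, with $q$ computed from the *second* part.

(c) Include a restriction $g$ of a policy in $\mathscr G$ that maximises $\sum_x\mu(x)g(x)\Sigma(x)/m_k$, where the sum runs over level $k$ and uses the second part.

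There are at most $e^{CL}$ candidates. At each level separately, $\delta^*$ selects the candidate with the greatest empirical welfare in the *third* part. It does not treat $*$.

Fix $P\in\mathscr P(\mu)$ and a benchmark $g_s$. The *loss* of a candidate $Q$ at level $k$ is $\int_{\text{level }k}\tau(g_s-Q)\,\mathrm d\mu$.

In the selection step at level $k$, each summand is bounded by $2$ and has variance at most $4/d_k$. By Bernstein's inequality and a union bound, selection adds at most $C(\sqrt{L/(nd_k)}+L/n)$ in expectation to the smallest candidate loss. The sum of these terms over $k$ is at most $C/\sqrt n$. It remains to bound the smallest candidate losses.

There are at most $2^{d_1+\dots+d_k}\le e^{d_k}$ restrictions to level $k$. For each, the criterion in (c) is unbiased and sub-Gaussian with variance proxy at most $4/(d_k^3Nm_k)\le48/(nd_k)$. The sub-Gaussian maximal inequality therefore gives

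$$
\mathrm E(\text{loss of candidate (c)})\le10/\sqrt n. \tag{A.4}
$$

**Step 3: a level is either easy or informative.** Define the nonrandom numbers

$$
\Delta_{k,t}=\mathrm E\,\mathrm{Ex}_{k,t}\big(\varphi_{k,t,s^{k,t+1}},s^{k,t}\big).
$$

Consider the assignment in (b) for the true prefix $p=s^{k,t+1}$, whether or not that prefix is listed. On block $a$ we can write $f_s=z_pf_a(v)$. Here $f_a\in\{-1,1\}^{N_t}$ lies in the range of $\mathsf P_{\omega_a}$, with $\omega_a=c_{k,t}(s^{k,t})_a$.

Let $y_a=\mathrm EU_a$ and $\bar q_a=\mathrm Eq_a$. By the definition of $U_a$, the expected loss of this assignment is

$$
\frac1{\sqrt{d_k^2Nm_k}}\cdot\frac1{d_k}\sum_a\frac{\langle y_a,f_a-\bar q_a\rangle}{\sqrt{N_t}}. \tag{A.5}
$$

We have

$$
\langle\bar q_a,f_a\rangle\le\sqrt{N_t}\,\|\mathsf P_{\omega_a}\bar q_a\|\le\frac{N_t}{2b_t}+\frac{b_t}2\|\mathsf P_{\omega_a}\bar q_a\|^2 .
$$

Summing Lemma 3 over $v$ therefore yields

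$$
\langle y_a,f_a-\bar q_a\rangle\le\frac{K_tN_t}{2b_t}+\frac{K_tb_t}2\Big(\|\mathsf P_{\omega_a}\bar q_a\|^2-\frac{\|\bar q_a\|^2}{b_t}\Big)+N_te^{-K_t^2/8}.
$$

The matrix $\mathsf P_{\omega_a}-I/b_t$ has zero diagonal, and the coordinates of $q_a$ are independent. The bracket thus equals $\mathrm E(\|\mathsf P_{\omega_a}q_a\|^2-\|q_a\|^2/b_t)$. Since $q_a$ has the same law in both parts, the average of the bracket over $a$ is $N_t\Delta_{k,t}$. Hence (A.5) is at most

$$
\sqrt{\frac{12N_t}n}\left(\frac{K_t}2\Big(\frac1{b_t}+b_t\Delta_{k,t}\Big)_{+}+e^{-K_t^2/8}\right).
$$

Call $(k,t)$ *easy* if $\Delta_{k,t}\le2b_t^{-2}$. Since $\sqrt{N_t}\le b_t^{2/3}$, the expected loss at an easy pair is at most

$$
C\,2^tb_t^{-1/3}/\sqrt n\le Cb_t^{-1/4}/\sqrt n. \tag{A.6}
$$

Suppose instead that $(k,t)$ is not easy. The statistic whose mean is $\Delta_{k,t}$ is an average of $d_k$ independent variables in $[-1,1]$. By Hoeffding's inequality, it falls below $b_t^{-2}$ with probability at most $\exp(-d_kb_t^{-4}/2)\le\exp(-2^L)$.

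Let $\mathscr E$ be the event that this happens at no such pair. It depends only on the first part of the sample, and $\Pr(\mathscr E^c)\le L(T+1)\exp(-2^L)\le1/L$.

**Step 4: summing over levels.** Let $t(k)$ be the largest $t$ for which $(k,t)$ is easy, with $t(k)=-1$ if there is none. On $\mathscr E$, downward induction on $t$ shows that $s^{k,t(k)+1}\in\mathscr L_{k,t(k)+1}$ for every $k$. Let

$$
k^*=\max_k\big(k-4^{t(k)+1}\big)_+
$$

be the greatest length among these prefixes. Both $t(k)$ and $k^*$ are nonrandom.

On $\mathscr E$, every level $k\le k^*$ has a candidate of kind (a) with zero loss. For $k>k^*$, the definition of $k^*$ gives $4^{t(k)+1}\ge k-k^*$. There are two cases.

- If $t(k)=-1$, then $k=k^*+1$, and we use (A.4).
- If $t(k)\ge0$, the assignment in (A.6) is a candidate. Its expected loss is at most $C\,2^{-(k-k^*)/16}/\sqrt n$.

These bounds sum to at most $C/\sqrt n$. They remain valid conditionally on $\mathscr E$, because the assignments are computed from the second part.

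On $\mathscr E^c$ we use (c) at every level. By the same independence, this contributes at most $\Pr(\mathscr E^c)\cdot10L/\sqrt n\le10/\sqrt n$. All bounds are uniform in $P$ and $s$. ∎

### A.4 Proof of Theorem 2(ii)

Put $\gamma=1/72$ and $\varepsilon_k=\gamma d_k/\sqrt n\le\gamma$. Draw $s$ uniformly. Let $\tau_s=\varepsilon_kf_s$ on level $k$ and $\tau_s(*)=0$. Let $Y_d$ be Bernoulli with conditional mean $(1+(2d-1)\tau_s(X))/2$. The policy $g_s$ is then first-best, and

$$
\int|\tau_s|\,\mathrm d\mu=\sum_k\frac{\varepsilon_k}{d_k}=\frac{\gamma L}{\sqrt n}. \tag{A.7}
$$

Define the signs $\sigma_i=(2D_i-1)(2Y_i-1)$. Under every $s$, the outcome $Y_i$ is a fair coin that is independent of $X_i$. Given $s$, the covariates and the outcomes, the signs are independent with means $\tau_s(X_i)$.

We work with the scores (3.1), which include the original scores as the case $\zeta_i=1$ and $\bar y=0$. They equal $\lambda_i\sigma_i$, where $\lambda_i=2\zeta_i|Y_i-\bar y(X_i)|$ satisfies $\mathrm E(\lambda_i\mid X_i)=1$ and $\mathrm E(\lambda_i^2\mid X_i)\le4$.

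Let $\mathscr F$ be generated by the covariates, the outcomes and the seed. It is independent of $s$. Given $\mathscr F$, the assignment $Q$ is a function of the signs, and we write $F^\sigma=2Q-1$. Condition (2.1) says that, for all sign vectors $\sigma$ and $\sigma''$,

$$
\sum_i\lambda_i(\sigma_i''-\sigma_i)\big(F^{\sigma''}-F^\sigma\big)(X_i)\ge0. \tag{A.8}
$$

We construct $\sigma''$ in two steps. The first strengthens the evidence for $g_s$, and the second erases the information that later levels carry about earlier ones.

**Step 1: strengthening the evidence.** Obtain $\sigma'$ from $\sigma$ as follows. On level $k$, independently reverse each sign with $\sigma_i=-f_s(X_i)$ with probability $\varepsilon_k/(1-\varepsilon_k)$. Given $(\mathscr F,s)$, each sign on that level is reversed with probability $\varepsilon_k/2$, and the $\sigma_i'$ are independent with means $2\tau_s(X_i)$.

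For a cell $x$ of level $k$, put

$$
R(x)=\frac1n\sum_{i:X_i=x}\lambda_i(\sigma_i'-\sigma_i)-\mu(x)\tau_s(x).
$$

Given $s$, this has mean zero and variance at most $8\mu(x)\varepsilon_k/n$. There are at most $2^{12L}$ cells and $\sqrt n\ge2^{22L}$. By the Cauchy–Schwarz inequality and (A.7),

$$
\mathrm E\sum_x|R(x)|\le\Big(2^{12L}\cdot\frac8n\cdot\frac{\gamma L}{\sqrt n}\Big)^{1/2}\le\frac1{\sqrt n}. \tag{A.9}
$$

**Step 2: erasing the information.** Let $\mathscr M\in\mathscr F$ be the event that every block of every level $k$ contains at most $2n/d_k^2$ observations. By Chernoff's bound, $\Pr(\mathscr M^c)\le1/n$. Off $\mathscr M$, and at the point $*$, set $\sigma''=\sigma'$.

On $\mathscr M$, condition on $\mathscr F$ and on $s_{<k}=(s_1,\dots,s_{k-1})$. Consider a block $(k,a)$ with $m$ observations. The pattern of $f_s$ on this block is now known up to the fair sign $s_k(a)$. The signs $\sigma'$ in the block therefore have law $\bar\nu=(\nu_++\nu_-)/2$, where $\nu_\pm$ are product laws with opposite means of absolute value $2\varepsilon_k$.

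Let $\nu_0$ be the uniform law on $\{-1,1\}^m$. Since $4m\varepsilon_k^2\le8\gamma^2\le1$,

$$
\int\Big(\frac{\mathrm d\bar\nu}{\mathrm d\nu_0}-1\Big)^2\mathrm d\nu_0=\frac{(1+4\varepsilon_k^2)^m+(1-4\varepsilon_k^2)^m}2-1\le\cosh(4m\varepsilon_k^2)-1\le(8\gamma^2)^2 .
$$

Give $\{-1,1\}^m$ the pseudometric $\sum_i\lambda_i|\sigma_i-\tilde\sigma_i|$, summed over the block. By the Efron–Stein inequality, a $1$-Lipschitz function has variance at most $\sum_i\lambda_i^2$ under $\nu_0$. By Cauchy–Schwarz, its means under $\bar\nu$ and $\nu_0$ differ by at most $8\gamma^2(\sum_i\lambda_i^2)^{1/2}$.

Kantorovich–Rubinstein duality on a finite space now gives a Markov kernel that sends $\bar\nu$ to $\nu_0$, with expected displacement at most this amount. The kernel depends only on $(\mathscr F,s_{<k})$.

Apply these kernels independently to the blocks of $\sigma'$, and call the result $\sigma''$. For a block of level $k$ we have $\mathrm E(\sum_i\lambda_i^2)^{1/2}\le2\sqrt n/d_k$. Summing over blocks and levels gives

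$$
\frac1n\,\mathrm E\sum_i\lambda_i|\sigma_i''-\sigma_i'|\le\frac{16\gamma^2L}{\sqrt n}. \tag{A.10}
$$

**Step 3: the modified sample is of little use.** Work on $\mathscr M$, conditionally on $\mathscr F$. For every $l$, the signs $\sigma''$ on level $l$ are uniform given $s_{<l}$ and all signs on earlier levels. It follows that the signs $\sigma''$ on levels after $k$ are jointly independent of $(s_1,\dots,s_k)$ and all signs on levels up to $k$.

Given $s_{<k}$, the blocks of level $k$, together with their free signs, are independent of one another and of the earlier levels. The signs at $*$ are independent of everything else. Hence

$$
\mathrm E\big(s_k(a)\mid\mathscr F,s_{<k},\sigma''\big)=\mathrm E\big(s_k(a)\mid\mathscr F,s_{<k},\ \sigma''\text{ on block }(k,a)\big).
$$

The mean absolute value of the right side is the total variation distance between the images of $\nu_+$ and $\nu_-$ under a common kernel. By data processing and Pinsker's inequality, it is at most

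$$
\sqrt{\mathrm{KL}(\nu_+\|\nu_-)/2}\le\sqrt{6m\varepsilon_k^2}\le4\gamma .
$$

The integral of $\tau_sF^{\sigma''}$ over the block equals $s_k(a)$ times a function of $(\mathscr F,s_{<k},\sigma'')$ that is bounded by $\varepsilon_k/d_k^2$. Summing over blocks, and allowing for $\mathscr M^c$, we obtain

$$
\mathrm E\int\tau_sF^{\sigma''}\mathrm d\mu\le\frac{4\gamma^2L}{\sqrt n}+\frac1n. \tag{A.11}
$$

**Step 4: applying monotonicity.** Write $\sigma''-\sigma=(\sigma'-\sigma)+(\sigma''-\sigma')$ in (A.8). Since $|F^{\sigma''}-F^\sigma|\le2$,

$$
\int\tau_sF^\sigma\mathrm d\mu\le\int\tau_sF^{\sigma''}\mathrm d\mu+2\sum_x|R(x)|+\frac2n\sum_i\lambda_i|\sigma_i''-\sigma_i'| .
$$

By (A.9)–(A.11), the expectation of the right side is at most $(36\gamma^2L+3)/\sqrt n$. By (A.7), the regret averaged over $s$ satisfies

$$
\mathrm E\big(W(g_s)-W(\delta)\big)=\frac12\Big(\frac{\gamma L}{\sqrt n}-\mathrm E\int\tau_sF^\sigma\mathrm d\mu\Big)\ge\frac{L/144-3}{2\sqrt n}.
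$$

This is at least $cL/\sqrt n$ when $L_0$ is large. Some $s$ attains at least the average. ∎

### A.5 Proof of Lemma 2

Write $d=d_k$ and $b=b_t$. Since $32^{-4^t}=b^{-5}$, the number of $(k,t)$-prefixes is at most $2^{(32/31)db^{-5}}\le\exp(db^{-5})$. Choose all the symbols $c_{k,t}(p)_a$ independently and uniformly.

Suppose that $b^5$ distinct prefixes satisfy the inequality for some $\varphi$. The average of $\mathrm{Ex}_{k,t}(\varphi,p)$ over these prefixes is then at least $b^{-2}$. That average is linear in $\varphi$, so the same holds for some $\varphi$ with values in $\{0,1\}$.

For a fixed set of prefixes and a fixed $\varphi$, Hoeffding's inequality bounds the probability of this event by $\exp(-2b^5d\,b^{-4})=e^{-2db}$. There are at most $e^d$ sets of prefixes and $2^{db}$ such functions. Since $e^d2^{db}e^{-2db}<1$, a map with the required property exists. ∎

### A.6 Proof of Lemma 3

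Put $z=K\bar q$, which is the mean of $y+\xi$ truncated to $[-K,K]$. The claim is equivalent to

$$
(y-z)(f-\bar q)\le\frac{z^2}{2K}+e^{-K^2/8}. \tag{A.12}
$$

By symmetry, we may assume that $y\ge0$.

If $y\le K/2$, then $|y-z|\le\mathrm E(|\xi|-K/2)_+\le(4/K)e^{-K^2/8}$. Since $|f-\bar q|\le2$, (A.12) follows.

If $y>K/2$, then $|z-\min(y,K)|\le\mathrm E|\xi|\le1$. Thus $z^2/(2K)\ge(K/2-1)^2/(2K)\ge2$, and it suffices to bound the left side of (A.12) by $2$. This is immediate when $y\le K$.

When $y=K+x$ with $x>0$, we have $y-z>0$ and $f-\bar q\le(K-z)/K$. Moreover,

$$
0\le K-z\le\mathrm E(-\xi-x)_+\le\min\Big(1,\frac1{4x}\Big),
$$

where the last step uses $(v-x)_+\le\min(|v|,v^2/(4x))$. The left side of (A.12) is therefore at most $(x+K-z)(K-z)/K\le5/(4K)\le2$. ∎
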